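\documentclass[journal,onecolumn,12pt,romanappendices]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bO}{\bar\Omega}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Harmonic Law for Zero-Shot Set-Constrained Sampling: Absorbing Diffusion Is Optimal among All Forward Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A pretrained discrete diffusion model is often asked for a sequence whose tokens lie in prescribed candidate sets. One can enumerate all $e^{\alpha}$ feasible assignments, or run about $e^{\beta}$ rounds of rejection sampling, where $e^{-\beta}$ is the probability of the constraint. We determine the optimal cost of this task jointly over samplers and forward processes. For constraints generated from the data and models known only to have small training loss, the logarithm of the minimax number of network evaluations on $d$ tokens is $\alpha\beta/(\alpha+\beta)$, up to $\widetilde O(\sqrt d)$. A new Split Hard Clamping sampler attains this exponent with the absorbing rate, for every data distribution and with polynomial overhead. Its cost can be as small as the square root of the cost of both baselines. The matching lower bound holds for every corruption channel, including correlated and continuous ones, and even when the channel and the sampler are learned from the data with subexponentially many bits. We further show that the uniform rate and Gaussian noise are exponentially worse than the absorbing rate, and that the same exponent is necessary for exact absorbing scores.
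\end{abstract}

\section{Introduction}

Discrete diffusion models generate sequences by learning to undo a random corruption. One of their attractions is that a single pretrained model can be conditioned at inference time without retraining \cite{lou,ou}. Huang et al.\ \cite{huang} recently analyzed this zero-shot use under \emph{set constraints}, where each constrained position $m$ must take a value in a candidate set $A_m$. Infilling is the case of singleton sets. They showed that clamping observed tokens gives the correct conditional score under the absorbing rate, but not under the uniform rate. For general sets they proposed Randomized Hard Clamping (RHC), which computes the probability of every assignment in $A=\prod_m A_m$, draws one, and clamps it.

RHC treats $|A|$ assignments, a number that is exponential in the number of constrained positions. Its guarantee also assumes that the scores are accurate along the conditional process and along the enumeration paths, whereas training controls an average under the unconditional process. The other generic method is rejection sampling, which needs $1/q_0(C)$ draws for a constraint $C$ and a data distribution $q_0$. Neither method was known to be optimal.

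\emph{\textbf{Question 1:} How many network evaluations does set-constrained sampling require when only the training loss is known to be small?}

The answer should depend on the forward process. For the uniform rate, the formula for the assignment probabilities in \cite{huang} sums over the entire state space. On the other hand, one can imagine processes better suited to set constraints than masking: a process whose states are candidate lists, Gaussian noise on token embeddings, noise correlated across positions, or noise in a learned latent space.

\emph{\textbf{Question 2:} Which forward process makes zero-shot set-constrained sampling cheapest?}

One formula answers both questions. Up to lower-order terms, the optimal number $N$ of evaluations satisfies the harmonic law
\[
\frac1{\log N}=\frac1{\log|A|}+\frac1{\log(1/q_0(C))},
\]
and the absorbing rate attains it. Throughout, logarithms are natural and
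\[
h(\alpha,\beta):=\frac{\alpha\beta}{\alpha+\beta}.
\]

\subsection{Our Contributions}

\textbf{Split Hard Clamping (SHC):} We give an absorbing-rate sampler that enumerates part of the constraint and handles the rest by rejection. For every data distribution and for constraints generated from the data, it uses $\mathrm{poly}(d)\,e^{h(\alpha,\beta)}$ evaluations, where $e^\alpha$ bounds $|A|$ and $\beta=\log(1/q_0(C))$ (Theorem~\ref{thm:shc}). It does not need to know $\beta$, and its KL error is bounded through the unconditional loss alone.

\textbf{A Matching Lower Bound for All Forward Processes:} Our main result is that no corruption channel has a smaller exponent (Theorem~\ref{thm:converse} and Corollary~\ref{cor:minimax}). The channel need not be token-wise, Markov, or discrete. Learning the channel and the sampler from the data with $B$ bits lowers the bound only by a factor $O(B)$.

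\textbf{Uniqueness of Masking and Exact Scores:} A token-wise Markov process can attain the optimal exponent only if it is an erasure channel at a critical noise level (Theorem~\ref{thm:token}). This excludes the uniform rate and Gaussian noise. For the absorbing rate with large vocabularies, the harmonic law is tight up to polynomial factors even with exact scores (Theorem~\ref{thm:exact}).

\subsection{Related Works}

\textbf{Zero-Shot and Constrained Sampling:} The closest work is \cite{huang}, which builds on clamping in \cite{lou,ou}. Constrained decoders for masked models include \cite{dang,twist}. The method of \cite{dang} conditions the factorized prediction at each step, which in general differs from conditioning the data distribution. For autoregressive models, \cite{cars} accelerates exact rejection sampling with a trie of prefixes. The split used by SHC is related to information set decoding \cite{prange}, which yields the same exponent for random linear codes, and to partial-match retrieval \cite{rivest}. Our bound holds for arbitrary data distributions. It uses Finner's inequality \cite{finner}.

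\textbf{Hardness of Posterior Sampling:} For Gaussian diffusion, posterior sampling is hard under cryptographic assumptions \cite{gupta} and complexity assumptions \cite{bruna,moitra}. With exact Gaussian scores, linear tilts are tractable, and \cite{moitra} asks what happens under score errors. Set constraints are limits of linear tilts of one-hot embeddings, so our lower bound shows that a small training loss cannot replace exactness there. All these works fix the forward process. We are not aware of a previous exact exponent, or of a lower bound for conditional sampling that covers all forward processes.

\textbf{Query Lower Bounds:} Polynomial lower bounds for unconditional sampling are proved in \cite{xun,chenwang}, and \cite{chenwang} compares masked, uniform, and Gaussian noise. We take from these papers the use of a random codebook and of an oracle that suppresses weak codeword contributions, an idea rooted in soft covering \cite{hanverdu}. Theorem~\ref{thm:exact} combines MDS codes, used for masked diffusion in \cite{chencongli}, with the reduction to function inversion in \cite{gupta}.

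\textbf{Information-Theoretic Tools:} The optimality of masking comes from a sharp entropy inequality of Bristiel and Caputo \cite{bc}. We turn it into a high-probability statement in the spirit of the image-size bounds of \cite{agk}. The conclusion resembles the optimality of bit sampling among locality-sensitive hashes \cite{owz}. For learned processes we use the multi-instance method from function inversion with advice \cite{cglq}.

\section{Problem Setup}

We first define denoising models for an arbitrary forward process, then specialize to the absorbing rate, and finally define the sampling task.

\subsection{Denoising Models with a General Forward Process}

Let $q_0$ be a distribution on $\mathcal X=[S]^d$, with $S\ge2$. A \emph{forward process} is any channel $K$ from $\mathcal X$ to a measurable space $\mathcal Z$. For a diffusion, $K$ draws a training time $t$ and outputs $Z=(t,X_t)$. A \emph{denoiser} $\hat\mu$ maps each $z\in\mathcal Z$ to distributions $\hat\mu^1(\cdot|z),\dots,\hat\mu^d(\cdot|z)$ on $[S]$. One \emph{evaluation} returns all of them. The \emph{loss} is the excess cross-entropy
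\begin{equation}\label{eq:loss}
\mathcal L=\E\sum_{i=1}^d\KL\big(\mu^i(\cdot|Z)\,\|\,\hat\mu^i(\cdot|Z)\big),\qquad X\sim q_0,\ Z\sim K(\cdot|X),
\end{equation}
where $\mu^i(\cdot|Z)$ is the law of $X^i$ given $Z$. For absorbing, uniform, and Gaussian noise, the usual scores are affine functions of these marginals.

\subsection{Absorbing-Rate Models}

The absorbing process draws $t\sim\mathrm{Exp}(1)$, keeps each token independently with probability $e^{-t}$, and outputs the sequence with the other tokens replaced by an extra symbol MASK. For an order $\sigma$ of the positions, let $p_\sigma$ be the law obtained by unmasking one token at a time in the order $\sigma$, using $\hat\mu$. Define
\[
\eps_{\mathrm{abs}}=\E_\sigma\,\KL(q_0\|p_\sigma),\qquad \sigma\text{ uniform}.
\]
This is the excess of the standard absorbing training objective \cite{ou}. Let $e_j$ be the mean KL error at a random masked position when $j$ random positions are shown. The chain rule gives $\eps_{\mathrm{abs}}=\sum_{j<d}e_j$. The number of shown positions is uniform on $\{0,\dots,d\}$, so $\mathcal L\ge\frac1{d+1}\sum_{j<d}(d-j)e_j$. Hence
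\begin{equation}\label{eq:abs}
\eps_{\mathrm{abs}}\le(d+1)\mathcal L .
\end{equation}

\subsection{Zero-Shot Sampling under In-Distribution Set Constraints}

A training loss says little about an event that the data almost never produce. We therefore let the constraint be generated from a data sample.

\begin{definition}[Task]
A \emph{task} consists of a set $\bO\subseteq[d]$ of $k\ge1$ positions and, for each $m\in\bO$, weights $\lambda_m(D)\ge0$ on nonempty sets $D\subseteq[S]$ such that $\sum_{D\ni s}\lambda_m(D)=1$ for every token $s$. To generate a constraint, draw $X\sim q_0$. Then, independently for each $m\in\bO$, draw $A_m\ni X^m$ with probability $\lambda_m(A_m)$. The constraint is $C=\{x:x^m\in A_m,\ m\in\bO\}$. We write $a_m$ for the largest size of a set of positive weight at $m$, and call $\alpha=\sum_{m\in\bO}\log a_m$ the \emph{size} of the task.
\end{definition}

The constraint $C$ appears with probability $\lambda(C)q_0(C)$, where $\lambda(C)=\prod_m\lambda_m(A_m)$. Given $C$, the sample $X$ has law $q_0(\cdot|C)$. One example is a list containing the true token and random decoys. Another is a \emph{partition task}, in which $[S]$ is divided at position $m$ into blocks of size $a_m$, such as classes of synonyms, and $A_m$ is the block of $X^m$. Block size $1$ is a fixed observation, and block size $S$ is a free position.

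A \emph{sampler} knows $K$, the task, and $C$. It may evaluate $\hat\mu$ adaptively at any points of $\mathcal Z$, and its other computation is unlimited. If its output law is $p(\cdot|C)$, its error is
\[
\Err=\E_C\,\mathrm{TV}\big(q_0(\cdot|C),\,p(\cdot|C)\big).
\]
We measure error on the whole sequence. Our upper bounds therefore also hold for the marginal on the free positions, which is the target in \cite{huang}. \emph{Zero-shot} means that the forward process is chosen before the task is known.

\section{Split Hard Clamping under Set Constraints}

\subsection{The SHC Sampler}

Suppose that we enumerate the feasible assignments on a fraction $\tau$ of the constrained positions, at cost $e^{\tau\alpha}$. The resulting table can be reused for many rejection trials on the remaining constraints. If these constraints have conditional probability $e^{-(1-\tau)\beta}$, the total cost is $e^{\tau\alpha}+e^{(1-\tau)\beta}$. Balancing the two terms gives $e^{h(\alpha,\beta)}$.

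For a fixed set of positions, the conditional probability can be much smaller than this. We show that one of the $k$ cyclic rotations of any order is good. SHC tries all rotations while doubling its budget.

Let $\sigma$ be an order that begins with $\bO$, and let $\sigma_1,\dots,\sigma_k$ be the orders obtained by rotating its first $k$ entries. For $W\ge1$, let $T_j(W)$ be the longest prefix of $\sigma_j$ within $\bO$ for which the product of $a_m$ over all entries but the last is at most $W$.

\begin{algorithm}[htbp]
\caption{Split Hard Clamping (SHC) Sampler}
\SetKwInput{Input}{Input}
\Input{Positions $\bO$, sets $A_m$, size bounds $a_m$, an absorbing denoiser $\hat\mu$}
Draw $\sigma$ uniformly among the orders that begin with $\bO$\;
\For{$W=1,2,4,\dots$}{
\For{$j=1$ \KwTo $k$}{
Set $T=T_j(W)$ and compute $p_{\sigma_j}(x^T=v)$ for all $v\in\prod_{m\in T}A_m$\;
\For{$W$ independent trials}{
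Draw $v$ in proportion to these values and clamp $x^T=v$\;
Unmask the other positions in the order $\sigma_j$, ignoring the constraint\;
\lIf{$x\in C$}{\Return $x$}
}}}
\end{algorithm}

\subsection{Guarantee for SHC}

Let $\eps_{\bO}=\E_\sigma\KL(q_0\|p_\sigma)$, where $\sigma$ is uniform among the orders that begin with $\bO$.

\begin{theorem}\label{thm:shc}
For every $q_0$, every task of size $\alpha$, and every \textbf{absorbing} denoiser with $\eps_{\bO}<\infty$, SHC satisfies
\[
\E_C\,\KL\big(q_0(\cdot|C)\,\|\,p^{\mathrm{SHC}}(\cdot|C)\big)\le k\,\eps_{\bO}.
\]
Moreover, for all $\beta>0$ and $\delta\in(0,1)$, its number $N$ of evaluations satisfies
\[
\Pr\Big[q_0(C)\ge e^{-\beta}\ \text{ and }\ N>60\,kd\,\delta^{-2}e^{h(\alpha,\beta)}\Big]\le2\delta+k\,\eps_{\bO}.
\]
\end{theorem}

The exponent $h(\alpha,\beta)$ is smaller than both $\alpha$ and $\beta$ whenever they are positive, and it equals $\alpha/2$ when $\alpha=\beta$. The bound has no further dependence on the vocabulary size.

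The quantity $\eps_{\bO}$ is an unconditional loss that does not involve the candidate sets. Its mean over uniformly random $\bO$ is exactly the training loss $\eps_{\mathrm{abs}}$. For worst-case positions, one can take $\bO=[d]$ with $A_m=[S]$ at the free positions. Then $\eps_{\bO}=\eps_{\mathrm{abs}}$, and each free position adds $\log S$ to $\alpha$. The next section shows that this extra cost is necessary. Theorem~\ref{thm:shc} averages over constraints, whereas \cite{huang} treats a fixed constraint under accuracy assumptions specific to it. We prove the theorem in Appendix~\ref{app:shc}.

\section{Lower Bound for General Forward Processes}

\subsection{Arbitrary and Learned Forward Processes}

From now on $\bO=[d]$. For a loss level $\eps\in(0,1]$, put
\[
\ell=2\log(17d^2S^2/\eps).
\]
Call $q_0$ \emph{$\beta$-flat} if $q_0(x)\ge e^{-\beta}$ at every point of its support. For such data, every generated constraint has $q_0(C)\ge e^{-\beta}$.

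\begin{theorem}\label{thm:converse}
Let $a_1,\dots,a_d$ be divisors of $S$ that take at most two distinct values. Put $\alpha=\sum_m\log a_m$ and $\beta=d\log S-\alpha$, and fix $\eps\in(0,1]$. To \textbf{every} forward process $K$ one can assign a partition task $\Pi(K)$, whose block sizes are a rearrangement of $a_1,\dots,a_d$, such that the following holds.

Let $B\ge0$ be an integer. Take any list of at most $2^B$ pairs, each consisting of a forward process $K$ and a sampler that makes at most $N$ evaluations. There is one $\beta$-flat $q_0$ such that, for each pair, some denoiser with $\mathcal L\le\eps$ gives
\[
\Err\ \ge\ 1-(B+2)(N+1)\exp\!\Big(-h(\alpha,\beta)+13\sqrt{d\ell}\,\log S\Big)
\]
on the task $\Pi(K)$.
\end{theorem}

The case $B=0$ concerns a fixed forward process. The general case allows a training procedure to inspect $q_0$ and then choose $B$ bits of parameters, for example those of an encoder, an embedding, or a guidance network. Since $\Pi(K)$ depends only on $K$, the sampler's parameters may also be tuned to the task. For fixed $S$, the exponent is unchanged to order $d$ as long as $B=e^{o(d)}$ and $\eps=e^{-o(d)}$.

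Two choices of block sizes are of particular interest. If all $a_m$ are equal, the designer knows the positions and the list sizes in advance, and only the grouping of tokens is unknown. If $a_m\in\{1,S\}$, the task is ordinary infilling. Thus, for every forward process, there is a pattern of $\theta d$ observed tokens on which infilling can require $S^{\theta(1-\theta)d-o(d)}$ evaluations despite a small loss. In particular, no choice of noise lets one derive accuracy under the conditional process, as assumed in \cite{huang}, from a polynomially small training loss for all patterns.

The theorem also covers models that return complete posterior samples. Given $K$, let $K'$ output $(Z,X^1,\dots,X^j)$ with $j$ uniform on $\{0,\dots,d-1\}$. A denoiser for $K'$ with loss $\eps$ defines an autoregressive approximation of $q_0(\cdot|Z)$ with mean KL error at most $d\eps$. A sample from it costs $d$ evaluations, and the theorem applies to $K'$.

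The proof, in Appendix~\ref{app:converse}, rests on one observation. For uniform data and a random partition, at most a fraction $\theta=\beta/(\alpha+\beta)$ of the information in $Z$ concerns the constraint. A query must carry about $\beta$ nats to expose one word of a random codebook of size $e^\beta$. At most $\theta\beta$ of these nats can be supplied from $C$, so the remaining $(1-\theta)\beta=h(\alpha,\beta)$ must be guessed.

\subsection{The Minimax Cost}

Let $N^\star(\alpha,\beta,\eps)$ be the least $N$ for which some forward process and some sampler with at most $N$ evaluations achieve $\Err\le1/4$ whenever the task has size at most $\alpha$, $q_0(C)\ge e^{-\beta}$ almost surely, and $\mathcal L\le\eps$.

\begin{corollary}\label{cor:minimax}
Let $\alpha,\beta>0$ with $\alpha+\beta\le d\log S$, and let $0<\eps\le1/(100d^2)$. Then
\[
\frac{\alpha\beta}{\alpha+\beta}-15\sqrt{d\ell}\,\log S\ \le\ \log\big(N^\star(\alpha,\beta,\eps)+1\big)\ \le\ \frac{\alpha\beta}{\alpha+\beta}+2\log d+10 .
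\]
The upper bound is attained by the absorbing rate with SHC.
\end{corollary}

The range $\alpha+\beta\le d\log S$ is the natural one. If every set at position $m$ has size $a_m$, then $\E[1/q_0(C)]\le\sum_C\lambda(C)=S^de^{-\alpha}$, so much rarer constraints are seldom generated. At $\alpha=\beta=\frac12d\log S$, enumeration and rejection sampling each cost about $S^{d/2}$, while the optimum is $S^{d/4+o(d)}$. The proof is in Appendix~\ref{app:minimax}.

\section{Lower Bounds for Specific Forward Processes}

\subsection{Uniform Rate and Other Token-Wise Processes}

Suppose that each token evolves independently under a Markov process. Let $Y_t$ be the state at time $t$ of one uniformly random token $Y_0$. Fix a divisor $a$ of $S$ with $1<a<S$. Let $D$ be a uniformly random $a$-subset containing $Y_0$, drawn independently of the noise. Define the mutual informations
\[
I(t)=I(Y_0;Y_t),\qquad G(t)=I(Y_0;Y_t\,|\,D).
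\]

\begin{theorem}\label{thm:token}
Let $\alpha=d\log a$ and $\beta=d\log(S/a)$, and suppose that $I(t^\star)=\log(S/a)$ for some $t^\star$. For every distribution of the training time and every $\eps\in(0,1]$, there is a partition task with block size $a$ with the following property. For every sampler with at most $N$ evaluations, some $\beta$-flat $q_0$ and some denoiser with $\mathcal L\le\eps$ give
\[
\Err\ge1-2(N+1)\exp\!\Big(-d\,G(t^\star)+17\sqrt{d\ell}\,\log S\Big).
\]
Moreover, $d\,G(t^\star)\ge h(\alpha,\beta)$. Equality holds only if the law of $Y_0$ given $Y_{t^\star}$ is almost surely either uniform or a point mass.
\end{theorem}

The equality condition says that the process is an erasure channel at time $t^\star$. It fails for the uniform rate and for Gaussian noise on any fixed distinct embeddings, because their posteriors have full support and are not uniform. These processes therefore lose an exponential factor to the absorbing rate, whatever sampler is used.

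For example, take $S=4$ and $a=2$, so that both baselines cost about $2^d$. The absorbing rate needs $2^{d/2+o(d)}$ evaluations. For the uniform rate, $G(t^\star)=H_2(2e/3)$ bits, where $H_2$ is the binary entropy and $e\approx0.189$ solves $H_2(e)+e\log_23=1$. This gives an exponent of about $0.547$ bits per token. The proof is in Appendix~\ref{app:token}.

\subsection{Absorbing Rate with Exact Scores}

The preceding lower bounds choose the denoiser's errors adversarially. For the absorbing rate, no errors are needed. Here the exact denoiser returns uniform distributions on inputs of probability zero.

\begin{theorem}\label{thm:exact}
Consider samplers with at most $N$ evaluations of the \textbf{exact} absorbing denoiser.
\begin{enumerate}
\item[(i)] Let $S=ab$, where $a,b\ge d$ are prime powers, and let $\alpha=d\log a$ and $\beta=d\log b$. There is a partition task with block size $a$ on which every sampler has, for some $\beta$-flat $q_0$,
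\[
\Err\ge1-2a(N+1)e^{-h(\alpha,\beta)}.
\]
\item[(ii)] Let $S\ge2a$ and fix $C=[a]^d$. For every sampler there is a $q_0$ with $q_0(C)\ge(2a)^{-d}$ such that the output on $C$ has total variation distance at least $1-(N+1)a^{1-d}$ from $q_0(\cdot|C)$.
\end{enumerate}
\end{theorem}

Part (i) matches Theorem~\ref{thm:shc} up to a factor $O(ad^2)$. Part (ii) shows that the harmonic law needs constraints generated from the data. For that fixed constraint and $a\ge2$, the harmonic exponent is at most $\frac23\log|A|$, yet order $|A|/a$ evaluations are necessary. The full enumeration in RHC is thus essentially optimal for worst-case constraints. The proof is in Appendix~\ref{app:exact}.

\section{Conclusion}

The minimax exponent of zero-shot set-constrained sampling is $\alpha\beta/(\alpha+\beta)$. The absorbing rate attains it with SHC, and no fixed or learned forward process improves on it. Our lower bounds count evaluations for worst-case data, and the general bound is informative when the exponent exceeds order $\sqrt{d\ell}\log S$. Faster methods must use more than a small training loss, such as structure in the data or training on the task itself. The optimal tradeoff when the loss is exponentially small in $d$ remains open.

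\appendices

\section{Proof of Theorem~\ref{thm:shc}}\label{app:shc}

For $T\subseteq\bO$, write $C_T=\{x:x^m\in A_m,\ m\in T\}$ and $\lambda(C_T)=\prod_{m\in T}\lambda_m(A_m)$. If the constraint is generated from a sample of a law $p$, then $(A_m)_{m\in T}$ has probability mass function $\lambda(C_T)p(C_T)$. The joint laws of $(X,C)$ under $q_0$ and under $p$ have divergence $\KL(q_0\|p)$. The chain rule along $(C_T,C,X)$ gives
\begin{equation}\label{eq:chain}
\KL(q_0\|p)=\E\log\frac{q_0(C_T)}{p(C_T)}+\E\log\frac{q_0(C|C_T)}{p(C|C_T)}+\E\,\KL\big(q_0(\cdot|C)\|p(\cdot|C)\big).
\end{equation}
All three terms are divergences or conditional divergences, so they are nonnegative.

\textbf{Step 1: Accuracy.} Since $\eps_{\bO}<\infty$, we have $p_{\sigma_j}(C)>0$ whenever $q_0(C)>0$. A trial with rotation $j$ and prefix $T$ draws from $p_{\sigma_j}(\cdot|C_T)$. It succeeds with probability $p_{\sigma_j}(C|C_T)$, and on success its output has law $p_{\sigma_j}(\cdot|C)$. Once $W\ge e^\alpha$, we have $T=\bO$ and the trial always succeeds. Given $\sigma$ and $C$, the output law is therefore a mixture of the laws $p_{\sigma_j}(\cdot|C)$. By convexity and \eqref{eq:chain},
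\[
\E\,\KL\big(q_0(\cdot|C)\|p^{\mathrm{SHC}}(\cdot|C)\big)\le\sum_{j=1}^k\E_\sigma\KL(q_0\|p_{\sigma_j})=k\eps_{\bO},
\]
because each $\sigma_j$ has the same law as $\sigma$.

\textbf{Step 2: Some rotation is good for $q_0$.} If $\alpha=0$, the first trial succeeds and the cost bound is immediate. Assume $\alpha>0$. Put $\tau=\beta/(\alpha+\beta)$, so that $h:=h(\alpha,\beta)=\tau\alpha=(1-\tau)\beta$. Fix $\sigma$ and write $T_j=T_j(e^h)$.

Extend the first $k$ entries of $\sigma$ periodically to a sequence $(m_i)_{i\in\mathbb Z}$. Choose real numbers $y_i$ with $y_{i+1}-y_i=\log a_{m_i}$, so that $y_{i+k}=y_i+\alpha$. Draw $y$ uniformly from $[0,\alpha)$ and let
\[
\mathcal J=\{m_i:\ y\le y_i<y+h\}.
\]
Each position of $\bO$ belongs to $\mathcal J$ with probability $h/\alpha=\tau$. The indices $i$ in this window are consecutive and are distinct modulo $k$. The product of $a_{m_i}$ over all of them but the last is at most $e^h$. Hence $\mathcal J$ is always contained in some $T_j$.

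Finner's inequality \cite{finner} states the following. Let $w_J\ge0$ satisfy $\sum_{J\ni m}w_J=1$ for every $m$, and let $F_J\ge0$ be a function of the coordinates $o_J$ of a point $o$ in a finite product set. Then
\[
\sum_o\prod_JF_J(o_J)^{w_J}\le\prod_J\Big(\sum_{o_J}F_J(o_J)\Big)^{w_J}.
\]
Apply it with $o=(A_m)_{m\in\bO}$, $w_J=\Pr[\mathcal J=J]/\tau$, and $F_J=\lambda(C_J)q_0(C_J)$. The right side equals $1$. Also $\prod_J\lambda(C_J)^{w_J}=\lambda(C)$ and $\sum_Jw_J=1/\tau$. Since $q_0(C_J)\ge\min_jq_0(C_{T_j})$ whenever $w_J>0$, we obtain
\[
\sum_C\lambda(C)\min_jq_0(C_{T_j})^{1/\tau}\le1 .
\]
The constraint $C$ has probability $\lambda(C)q_0(C)$. By Markov's inequality, with probability at least $1-\delta$ some $j$ satisfies $q_0(C_{T_j})\le(q_0(C)/\delta)^\tau$. If also $q_0(C)\ge e^{-\beta}$, then for this $j$,
\begin{equation}\label{eq:good}
q_0(C|C_{T_j})\ge\delta^\tau q_0(C)^{1-\tau}\ge\delta e^{-h}.
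\end{equation}

\textbf{Step 3: Transfer to the model.} Let $R_j=p_{\sigma_j}(C|C_{T_j})/q_0(C|C_{T_j})$. This is a conditional likelihood ratio, so $\E R_j\le1$. By \eqref{eq:chain}, $\E[R_j-1-\log R_j]\le\KL(q_0\|p_{\sigma_j})$. The function $r-1-\log r$ is nonnegative and exceeds $1$ for $r<e^{-2}$. After averaging over $\sigma$,
\begin{equation}\label{eq:transfer}
\Pr[R_j<e^{-2}\text{ for some }j]\le k\eps_{\bO}.
\end{equation}

\textbf{Step 4: Counting evaluations.} The table for a prefix $T_j(W)$ needs one evaluation for each feasible assignment of each proper initial segment, hence at most $kW$ evaluations. Each trial needs at most $d$. All stages up to and including budget $W$ thus use at most $4kdW$ evaluations.

Let $W^\star$ be the least power of two that is at least $\delta^{-2}e^{h+2}$. Since $T_j(W^\star)\supseteq T_j$, the success probability of rotation $j$ at this stage is at least $p_{\sigma_j}(C|C_{T_j})$. When \eqref{eq:good} holds and the event in \eqref{eq:transfer} does not occur, this is at least $\delta e^{-h-2}$ for some $j$. All $W^\star$ trials then fail with probability at most $e^{-1/\delta}\le\delta$. Finally, $4kdW^\star\le8e^2kd\,\delta^{-2}e^h\le60\,kd\,\delta^{-2}e^h$. A union bound over the three exceptional events proves the theorem. \hfill$\square$

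\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

Let $U$ be uniform on $\mathcal X$, and put $\eta=e^{-\ell}$. For a channel $K$, let $\nu=\sum_xU(x)K(\cdot|x)$ and
\[
f_z(x)=\frac{dK(\cdot|x)}{d\nu}(z).
\]
We choose versions with $\E_Uf_z=1$ for every $z$. Then $P_z=f_zU$ is the posterior of $X$ given $Z=z$ when $X\sim U$. A partition task $\Pi$ of size $\alpha$ divides $\mathcal X$ into $M=e^\beta$ \emph{cells}, each with $e^\alpha$ points, where $\beta=d\log S-\alpha$. Let $g_z(x)$ be the average of $f_z$ over the cell of $x$. Thus $\log f_z(x)$ is the information that $z$ carries about $x$, and $\log g_z(x)$ is the information it carries about the constraint.

We use two lemmas, proved in Appendix~\ref{app:lemmas}. The first compares these two quantities.

\begin{lemma}\label{lem:spectrum}
Let $P$ be any distribution on $\mathcal X$, and let $X\sim P$. Independently of $X$ and across positions, draw a divisor $a$ of $S$ from a fixed law and then a uniformly random partition of $[S]$ into blocks of size $a$. Let $C$ be the cell of $X$, and let $\theta=1-\E[\log a]/\log S$. If $0<\ell\le d$, then
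\[
\Pr\left[\log\frac{P(C)}{U(C)}>\theta\log\frac{P(X)}{U(X)}+8\sqrt{d\ell}\,\log S\right]\le2e^{-\ell}.
\]
\end{lemma}

The second converts a gap between them into a query lower bound.

\begin{lemma}\label{lem:hide}
Let $\Gamma\in\mathbb R$. Take a list of at most $2^B$ triples, each consisting of a channel, a partition task of size $\alpha$, and a sampler with at most $N$ evaluations. Suppose that each triple satisfies
\begin{equation}\label{eq:gap}
\Pr_{X\sim U,\ Z\sim K(\cdot|X)}\big[\eta^2M\le f_Z(X)<e^{\Gamma}g_Z(X)\big]\le2(d+1)\eta .
\end{equation}
Put $\rho=\max\{e^{-\Gamma},e^{-\alpha},\eta^{-2}e^{-\beta}\}$. There is one $\beta$-flat $q_0$ such that, for each triple, some denoiser with $\mathcal L\le\eps$ gives $\Err\ge1-(B+2)(N+1)\rho/\eta$.
\end{lemma}

We now prove the theorem. Write $h=h(\alpha,\beta)$. If $\ell>d$, the claimed lower bound is negative, and a point mass with its exact denoiser suffices. Assume $\ell\le d$, and put $\gamma=8\sqrt{d\ell}\log S$.

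Draw a random partition task as in Lemma~\ref{lem:spectrum}, with block sizes drawn from the empirical law of $a_1,\dots,a_d$. Then $\theta=\beta/(\alpha+\beta)$. Apply the lemma to $P=P_z$ and integrate over $z\sim\nu$. The event
\begin{equation}\label{eq:bad}
\log g_Z(X)>\theta\log f_Z(X)+\gamma
\end{equation}
has probability at most $2\eta$. A binomial variable with an integer mean has its mode at the mean. Hence the random block sizes are a rearrangement of $a_1,\dots,a_d$ with probability at least $1/(d+1)$. It follows that, for some task $\Pi(K)$ with these block sizes, \eqref{eq:bad} has probability at most $2(d+1)\eta$.

If \eqref{eq:bad} fails and $f_Z(X)\ge\eta^2M$, then
\[
\log\frac{f_Z(X)}{g_Z(X)}\ge(1-\theta)(\beta-2\ell)-\gamma\ge h-2\ell-\gamma=:\Gamma .
\]
So \eqref{eq:gap} holds. Since $h\le\min\{\alpha,\beta\}$, we have $\rho=e^{-\Gamma}$ and $\rho/\eta=e^{-h+3\ell+\gamma}$. Finally, $3\ell\le3\sqrt{d\ell}\le5\sqrt{d\ell}\log S$, and Lemma~\ref{lem:hide} gives the theorem. \hfill$\square$

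\section{Proof of Corollary~\ref{cor:minimax}}\label{app:minimax}

For the upper bound, run SHC with $\bO=[d]$ and stop it after $15360\,d^2e^{h(\alpha,\beta)}$ evaluations. By \eqref{eq:abs}, $d\eps_{\mathrm{abs}}\le d(d+1)\eps\le0.02$. Theorem~\ref{thm:shc} and the inequalities of Pinsker and Jensen show that the unstopped sampler has error at most $0.1$. The function $h$ is increasing in each argument. Hence the same theorem with $\delta=1/16$ shows that stopping changes the output with probability at most $0.145$. The total error is below $1/4$, and $\log15361<10$.

For the lower bound, put $d_1=\lfloor\alpha/\log S\rfloor$, $d_2=\lfloor\beta/\log S\rfloor$, and $d'=d_1+d_2\le d$. The claim is trivial if $d'=0$. Otherwise, restrict to data that equal a fixed constant on the last $d-d'$ positions, and give those positions block size $1$. Any channel restricts to a channel on $[S]^{d'}$. Any denoiser for the restriction extends with no additional loss.

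Apply Theorem~\ref{thm:converse} in dimension $d'$ with $B=0$, with $d_1$ block sizes equal to $S$, and with $d_2$ block sizes equal to $1$. Since $h$ is $1$-Lipschitz in each argument, error at most $1/4$ forces
\[
\log(N+1)\ge h(\alpha,\beta)-2\log S-13\sqrt{d\ell}\,\log S-\log(8/3).
\]
The claim follows from $\log(8/3)\le2\log S$ and $\sqrt{d\ell}\ge2$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:token}}\label{app:token}

Let $Q_{t,y}$ be the law of $Y_0$ given $Y_t=y$. Then
\[
I(t)=\E\log\big(S\,Q_{t,Y_t}(Y_0)\big),\qquad G(t)=\E\log\frac{a\,Q_{t,Y_t}(Y_0)}{Q_{t,Y_t}(D)}.
\]
Applying Lemma~\ref{lem:bc} below to each $Q_{t^\star,y}$ gives $G(t^\star)\ge\frac{\log a}{\log S}I(t^\star)=h(\alpha,\beta)/d$, together with the equality condition.

By data processing, both $G(t)$ and $I(t)-G(t)=I(D;Y_t)$ are nonincreasing in $t$. Using the first fact for $t\le t^\star$ and the second for $t>t^\star$, we get
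\begin{equation}\label{eq:mono}
G(t)\ge G(t^\star)-\big(I(t^\star)-I(t)\big)_+\qquad\text{for all }t.
\end{equation}

As before, we may assume $\ell\le d$. Put $\gamma=6\sqrt{d\ell}\log S$. Draw the partitions independently and uniformly with block size $a$, and let $X\sim U$. Given the training time $t$, the posterior $P_Z$ is a product measure. So $\log f_Z(X)$ and $\log(f_Z(X)/g_Z(X))$ are sums of $d$ independent copies of the two random variables whose means are $I(t)$ and $G(t)$. Each copy $\xi$ satisfies $e^{|\xi|}\le S/Q_{t,Y_t}(Y_0)$, and hence $\E e^{|\xi|}\le S^2$. By Lemma~\ref{lem:conc} below, with probability at least $1-2\eta$,
\[
\log f_Z(X)\le d\,I(t)+\gamma\qquad\text{and}\qquad\log\frac{f_Z(X)}{g_Z(X)}\ge d\,G(t)-\gamma .
\]
If also $f_Z(X)\ge\eta^2M$, the first inequality gives $d(I(t^\star)-I(t))\le2\ell+\gamma$. By \eqref{eq:mono}, the second then gives
\[
\log\frac{f_Z(X)}{g_Z(X)}\ge d\,G(t^\star)-2\ell-2\gamma=:\Gamma .
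\]
After averaging over $t$, some fixed partition task satisfies \eqref{eq:gap}. We have $G(t^\star)\le\log a$ and $G(t^\star)\le I(t^\star)$, so $\rho=e^{-\Gamma}$. Lemma~\ref{lem:hide} with $B=0$ and the bound $3\ell+2\gamma\le17\sqrt{d\ell}\log S$ finish the proof. \hfill$\square$

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

\textbf{Part (i).} Identify $[S]$ with $\mathbb F_a\times\mathbb F_b$, and write a sequence as $(u,v)\in\mathbb F_a^d\times\mathbb F_b^d$. The task reveals $v$. Put $r=\lfloor d\log b/\log S\rfloor$. Then
\[
S^r\le b^d,\qquad a^r\le b^{d-r},\qquad a^r\ge e^{h(\alpha,\beta)}/a .
\]
The claim is trivial if $r=0$. Otherwise, let $\mathcal R_a\subset\mathbb F_a^d$ and $\mathcal R_b\subset\mathbb F_b^d$ be Reed--Solomon codes of dimension $r$. The restriction of either code to any $r$ positions is a bijection. For a map $F:\mathcal R_a\to\mathbb F_b^d/\mathcal R_b$, let $q_F$ be uniform on
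\[
\{(u,v):u\in\mathcal R_a,\ v\in F(u)\}.
\]
This set has $S^r$ points, so $q_F$ is $\beta$-flat.

Under $q_F$, any $r$ tokens are jointly uniform. An input that shows fewer than $r$ tokens thus receives an answer independent of $F$. An input that shows at least $r$ tokens agrees with at most one $u\in\mathcal R_a$, and its answer depends on $F$ only through $F(u)$. So each evaluation can be simulated with one query to $F$. Count the $u$-part of the output as one more query. The output lies in the support of the target only if this $u$ belongs to $\mathcal R_a$ and satisfies $v\in F(u)$.

Let $F$ be uniformly random and let $(u^\star,v)\sim q_F$. Equivalently, draw $u^\star\in\mathcal R_a$, $v\in\mathbb F_b^d$, and a map $F'$ independently and uniformly, and let $F$ equal $F'$ except that $F(u^\star)=v+\mathcal R_b$. Run the sampler on input $v$ with $F'$ in place of $F$. Its $N+1$ queries are independent of $u^\star$, so they include $u^\star$ with probability at most $(N+1)a^{-r}$. Each new query $u$ has $v\in F'(u)$ with probability $b^{r-d}\le a^{-r}$. If neither event occurs, the run with $F$ is identical and misses the support of the target. The mean success probability is therefore at most $2(N+1)a^{-r}$, and some $F$ attains this bound.

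\textbf{Part (ii).} For $u\in[a]^d$, define on $[2a]^d$
\[
q_u(x)=\frac{\one\{x\notin C\}+\prod_{m=1}^d\big(\one\{x^m=u^m\}-\one\{x^m=u^m+a\}\big)}{(2a)^d-a^d}.
\]
The product takes values in $\{-1,0,1\}$, equals $\one\{x=u\}$ on $C$, and sums to zero over each coordinate. So $q_u$ is a distribution, $q_u(C)\ge(2a)^{-d}$, and $q_u(\cdot|C)$ is the point mass at $u$. Its marginals on at most $d-1$ positions agree with those of the uniform law $\bar q$ on $[2a]^d\setminus C$.

The exact denoisers of $q_u$ and $\bar q$ can differ only on inputs that show at least $d-1$ tokens, all congruent modulo $a$ to the corresponding tokens of $u$. For each input, this holds for at most $a$ values of $u$. Run the sampler with the denoiser of $\bar q$, and draw $u$ uniformly. With probability at least $1-(Na+1)a^{-d}$, the run under $q_u$ is identical and its output is not $u$. Some $u$ attains this bound. \hfill$\square$

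\section{Proof of Supporting Lemmas}\label{app:lemmas}

We use the following published inequality.

\begin{lemma}[{Bristiel and Caputo \cite[Theorem~1.1]{bc}}]\label{lem:bc}
Let $Q$ be a distribution on $[S]$, let $Y\sim Q$, and let $D$ be a uniformly random $a$-subset of $[S]$ containing $Y$. Then
\[
\E\log\frac{a\,Q(Y)}{Q(D)}\ \ge\ \frac{\log a}{\log S}\ \E\log\big(S\,Q(Y)\big).
\]
For $1<a<S$, equality holds only if $Q$ is uniform or a point mass.
\end{lemma}

This is their theorem for the function $SQ$ and blocks of size $a$, divided by $\binom{S-1}{a-1}$. The case $a=1$ is trivial. We also need a Bernstein-type bound.

\begin{lemma}\label{lem:conc}
Let $\xi_1,\dots,\xi_d$ be adapted to a filtration $(\mathcal F_m)$, with $\E[\xi_m|\mathcal F_{m-1}]\le c$ and $\E[e^{|\xi_m|}|\mathcal F_{m-1}]\le S^2$. For $0<\ell\le d$,
\[
\Pr\Big[\sum_m\xi_m>cd+6\sqrt{d\ell}\,\log S\Big]\le e^{-\ell}.
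\]
\end{lemma}
\begin{proof}
Put $\zeta_m=\xi_m/(2\log S)$ and $c'=c/(2\log S)$. Since $2\log S>1$, Jensen's inequality gives $\E[e^{|\zeta_m|}|\mathcal F_{m-1}]\le e$. For $0\le u\le1$, the power series gives $e^{u\zeta}\le1+u\zeta+u^2(e^{|\zeta|}-1)$. Hence $\E[e^{u\zeta_m}|\mathcal F_{m-1}]\le e^{uc'+2u^2}$. With $u=\sqrt{\ell/d}$, Markov's inequality yields $\Pr[\sum_m\zeta_m>c'd+3\sqrt{d\ell}]\le e^{2\ell-3\ell}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:spectrum}}

Let $Q_m=P(X^m=\cdot\,|X^{<m})$, and let $A_m$ be the block of $X^m$. Define $\Lambda=P(C)/\prod_mQ_m(A_m)$. For fixed partitions,
\[
\E\Lambda=\sum_CP(C)\sum_{x\in C:\,P(x)>0}\ \prod_m\frac{P(x^m|x^{<m})}{P(X^m\in A_m|x^{<m})}\le\sum_CP(C)=1 .
\]
Here the inner sum is at most $1$, as one sees by summing over $x^d,x^{d-1},\dots,x^1$ in turn. So $\log\Lambda\le\ell\le2\sqrt{d\ell}\log S$ except with probability $e^{-\ell}$. Next,
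\[
\log\frac{P(C)}{U(C)}-\theta\log\frac{P(X)}{U(X)}=\log\Lambda+\sum_m\xi_m,\qquad
\xi_m=\log\frac{S\,Q_m(A_m)}{|A_m|}-\theta\log\big(S\,Q_m(X^m)\big).
\]

Let $\mathcal F_m$ be generated by the first $m$ tokens and the first $m$ partitions. Given $\mathcal F_{m-1}$ and the block size $a$ at position $m$, the pair $(X^m,A_m)$ is distributed as $(Y,D)$ in Lemma~\ref{lem:bc} with $Q=Q_m$. That lemma bounds the conditional mean of the first term of $\xi_m$ by
\[
\Big(1-\frac{\log a}{\log S}\Big)\,\E\big[\log(S\,Q_m(X^m))\,\big|\,\mathcal F_{m-1}\big].
\]
Averaging over $a$ gives $\E[\xi_m|\mathcal F_{m-1}]\le0$.

Put $\iota=-\log Q_m(X^m)\ge0$. The first term of $\xi_m$ lies in $[-\iota,\log S]$. The second, $\theta(\iota-\log S)$, lies in $[-\log S,\iota]$. So $|\xi_m|\le\log S+\iota$, and $\E[e^{|\xi_m|}|\mathcal F_{m-1}]\le S^2$. Lemma~\ref{lem:conc} with $c=0$ and a union bound prove the lemma. \hfill$\square$

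\subsection{Proof of Lemma~\ref{lem:hide}}

Put $n=B+2$. If $n>\eta^2M$, the claimed lower bound is negative, and a point mass with exact denoisers suffices. Assume $n\le\eta^2M$. Draw codewords $c_1,\dots,c_M$ independently from $U$, and let
\[
q_0=\frac1M\sum_{j=1}^M\delta_{c_j}.
\]
This distribution is $\beta$-flat. Codewords are counted with multiplicity throughout.

\textbf{Step 1: No cell is crowded.} Put $\kappa=Sd+3$. A fixed set of $U$-measure $1/M$ contains at least $\kappa$ codewords with probability at most $\binom M\kappa M^{-\kappa}\le2^{1-\kappa}$. There are at most $2^{Sd}$ product sets. Let $\mathcal E$ be the event that every product set of measure $1/M$ contains fewer than $\kappa$ codewords. Then $\Pr[\mathcal E]\ge3/4$.

In Steps 2--5 we fix one triple from the list.

\textbf{Step 2: The denoiser.} For each $z$, divide $\mathcal X$ into light, visible, and hidden points:
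\[
L_z=\{x:f_z(x)<\eta^2M\},\qquad V_z=\{x\notin L_z:f_z(x)\ge e^\Gamma g_z(x)\},\qquad H_z=\mathcal X\setminus(L_z\cup V_z).
\]
These sets do not depend on the codebook. Hypothesis \eqref{eq:gap} says that $\int P_z(H_z)\,\nu(dz)\le2(d+1)\eta$. On a cell $C$, the function $g_z$ is the mean of $f_z$. If this mean is zero, then $V_z\cap C$ is empty. Otherwise Markov's inequality applies. In both cases,
\begin{equation}\label{eq:visible}
U(V_z\,|\,C)\le e^{-\Gamma}\le\rho\qquad\text{for every }z\text{ and every cell }C.
\end{equation}
Define measures on $\mathcal X$ by
\[
w_z=\frac1M\sum_jf_z(c_j)\,\delta_{c_j},\qquad
\hat w_z=\one_{L_z}P_z+\frac1M\sum_{j:\,c_j\in V_z}f_z(c_j)\,\delta_{c_j}.
\]
Write $|w|$ for the total mass of a measure $w$, and $w^i$ for its $i$-th marginal. Under $q_0$, the law of $Z$ is $|w_z|\nu(dz)$, and $\mu^i(\cdot|z)=w_z^i/|w_z|$. Let $\tilde\mu^i(\cdot|z)=\hat w_z^i/|\hat w_z|$, taken to be uniform if $\hat w_z=0$. The denoiser is
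\[
\hat\mu^i(s|z)=(1-\sqrt\eta)\,\tilde\mu^i(s|z)+\sqrt\eta/S .
\]
Its answer at $z$ depends on the codebook only through the codewords in $V_z$.

\textbf{Step 3: The loss is small.} Let $\Delta=\int\sum_i\|w_z^i-\hat w_z^i\|_1\,\nu(dz)$. We have
\[
w_z-\hat w_z=\Big[\frac1M\sum_{j:\,c_j\in L_z}f_z(c_j)\delta_{c_j}-\one_{L_z}P_z\Big]+\frac1M\sum_{j:\,c_j\in H_z}f_z(c_j)\delta_{c_j}.
\]
On each set $\{x:x^i=s\}$, the bracket has mean zero and variance at most $M^{-1}\E_U[f_z^2\one_{L_z}]\le\eta^2$. The last term has expected mass $P_z(H_z)$. Hence $\E\Delta\le d(S+2d+2)\eta$.

Since $\int f_z(x)\nu(dz)=1$ for every $x$, replacing one codeword changes $\Delta$ by at most $2d/M$. McDiarmid's inequality gives $\Pr[\Delta>\E\Delta+2d\eta]\le e^{-2\eta^2M}\le2^{-n}$. Outside this event, $\Delta\le d(S+2d+4)\eta\le4d^2S\eta$.

The triangle inequality gives $|w_z|\,\|\mu^i-\tilde\mu^i\|_1\le2\|w_z^i-\hat w_z^i\|_1$. Bounding KL divergence by $\chi^2$ divergence and using $\hat\mu^i\ge\sqrt\eta/S$, we also have
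\[
\KL(\mu^i\|\hat\mu^i)\le\frac{S}{\sqrt\eta}\,\|\mu^i-\hat\mu^i\|_2^2\le\frac{2S}{\sqrt\eta}\big(\|\mu^i-\tilde\mu^i\|_1+\eta\big).
\]
Therefore, except with probability $2^{-n}$,
\[
\mathcal L\le\frac{2S}{\sqrt\eta}\,(2\Delta+d\eta)\le17d^2S^2\sqrt\eta=\eps .
\]

\textbf{Step 4: Solving several constraints is unlikely.} For a cell $C$, let $\phi_C$ be the probability, over the sampler's own randomness, that on input $C$ it outputs a codeword in $C$. Put $\phi=\sum_Cq_0(C)\phi_C$. The target $q_0(\cdot|C)$ is supported on these codewords, so $\Err\ge1-\phi$.

Condition on the cell of each $c_j$, and suppose that each cell holds fewer than $\kappa$ codewords. The numbers $q_0(C)$ are now fixed, and the codewords are independent and uniform in their cells. Put $\omega=n(N+1)\kappa\rho$. We claim that, for distinct cells $C_1,\dots,C_r$ with $r\le n$,
\begin{equation}\label{eq:multi}
\E\prod_{i=1}^r\phi_{C_i}\le\omega^r .
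\end{equation}

The left side is the probability that $r$ independently seeded runs all succeed. Fix the seeds and all codewords outside these cells, and execute the runs one after another. Regard a query $z$ as a \emph{test} of the set $V_z$, and an output $x$ as a test of the set $\{x\}$. After padding with empty sets, there are $r(N+1)$ tests. By \eqref{eq:visible} and $e^{-\alpha}\le\rho$, each tested set has conditional measure at most $\rho$ in every cell. Let $t_i$ be the index of the first test whose set contains a codeword of $C_i$. If all runs succeed, every $t_i$ is defined.

Fix a candidate value of $(t_1,\dots,t_r)$. Consider a simulation that answers the query at index $t$ using only the fixed codewords and the codewords of the cells with $t_i\le t$. On the event that the true indices equal the candidate, the simulation agrees with the real execution, by induction on $t$. In the simulation, the set tested at index $t$ depends only on the cells with $t_i<t$. Now integrate over the codewords of the cells in decreasing order of $t_i$. For each cell, the set tested at index $t_i$ contains one of its codewords with conditional probability at most $\kappa\rho$. The candidate thus has probability at most $(\kappa\rho)^r$. There are at most $(n(N+1))^r$ candidates, which proves \eqref{eq:multi}.

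\textbf{Step 5: A tail bound for $\phi$.} Keep the same conditioning. Draw $n$ cells independently with probabilities $q_0(C)$, and let $r$ be the number of distinct ones. Since $\phi_C\le1$, \eqref{eq:multi} gives $\E\phi^n\le\E\,\omega^r$. Each draw either is new and contributes a factor $\omega$, or repeats an earlier cell and contributes a factor $1$. A repeat has conditional probability at most $n\kappa/M\le\omega$. So $\E\phi^n\le(2\omega)^n$. Applying Markov's inequality and then removing the conditioning, we get
\[
\Pr[\mathcal E\text{ and }\phi>4\omega]\le2^{-n}.
\]

\textbf{Step 6: One codebook for the whole list.} The probability that $\mathcal E$ fails, or that some triple has $\mathcal L>\eps$ or $\phi>4\omega$, is at most $\frac14+2\cdot2^B\cdot2^{-n}=\frac34$. Fix a codebook outside this event. Since $4\kappa\le1/\eta$, every triple satisfies $\mathcal L\le\eps$ and $\phi\le4\omega\le(B+2)(N+1)\rho/\eta$. \hfill$\square$

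\end{document}
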